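# Lipschitz Limits of Differences of Convex Functions and the Range of the Generalized Steiner Derivative

Claude

*Autonomous unpublished manuscript*

## Abstract

Baier, Eichfelder and Gerlach differentiate maps with convex compact values in the Banach space of generalized Steiner sets, which consists of all bounded vector fields on a set of directions. We ask which of these fields are derivatives. This amounts to describing the closure of the differences of convex Lipschitz functions (DC functions) in the Lipschitz seminorm.

We solve the latter problem in every dimension. A Lipschitz function on $\mathbb R^m$ belongs to the closure if and only if, for every $\varepsilon>0$, its gradient is within $\varepsilon$ of a step function with jumps on finitely many graphs of $1$-Lipschitz DC functions of $m-1$ variables, and the same holds recursively on these graphs. For an arbitrary Lipschitz function, the infimum of the admissible $\varepsilon$ equals the distance to the DC functions, up to a factor depending only on $m$. The recursion cannot be stopped early.

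This characterizes the derivatives with respect to the full sphere of directions. For the direction sets of the $\ell$-less, $u$-less and set less order relations, it characterizes them up to their values on the relative boundary. With the same proviso, we determine the derivatives which occur in feasible directions at minimal solutions of set optimization problems.

**Key Words:** Set optimization, Generalized Steiner set, Directional derivative, Difference of convex functions, Regulated function, Demyanov metric

**Mathematics subject classifications (MSC 2020):** 26B25, 26E25, 41A30, 49J53, 52A20

# 1 Introduction.

A directional derivative for a set-valued map requires a difference of sets. For strictly convex sets, Jahn [1] subtracts supporting points with a common normal direction. Baier, Eichfelder and Gerlach [2] extend this to all convex compact sets. They represent a set by the field which assigns to each direction the Steiner point of the corresponding supporting face. These fields lie in the Banach space of all bounded fields, called generalized Steiner sets. The derivative is the limit of the difference quotients in this space, and it yields a necessary optimality condition for set optimization.

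The Banach space is much larger than the set of derivatives, and a derivative need not be a difference of two convex sets. It is therefore not apparent what kind of object enters the optimality condition. The same question arises whenever differences of convex sets are completed in a norm of this strength, as for the directed sets of Baier and Farkhi [3]. For the Hausdorff metric the answer is classical: every continuous function on the sphere is a uniform limit of differences of support functions [4, Sec. 1.7]. The norm of [2], taken over all directions, is instead the Lipschitz constant of the difference of the support functions, and so corresponds to the Demyanov metric [5]. Thus we have to describe the *Lipschitz* limits of differences of convex functions.

In one variable these are the primitives of the regulated functions, i.e., of the uniform limits of step functions [6, Sec. 7.6]. We know of no earlier description in two or more variables. By a theorem of Zajíček [7], the kinks of a convex function lie on countably many DC hypersurfaces. This suggests the condition that the gradient be a uniform limit of step functions with jumps on DC hypersurfaces. We show that this condition is necessary but not sufficient. It becomes sufficient when it is imposed again on the hypersurfaces, then on the jump sets inside them, and so on down to curves. We call functions with this property *completely regulated*.

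Our main result, Theorem 3.10, is quantitative. One finite system of nested surfaces and step functions with error $\varepsilon$ produces a DC function within Lipschitz distance $c\varepsilon$. The factor $c$ depends only on the dimension, and not on the number of surfaces or on their relative position. This is the main difficulty, since two DC surfaces can touch along an arbitrary closed subset, and finitely many of them can cut space into infinitely many pieces. The criterion involves only DC functions of fewer variables. For sets in $\mathbb R^3$ it involves only curves of finite total curvature and one-sided limits along them.

Section 2 collects notation and tools. In Section 3 we prove the main theorem and show that neither the depth of the recursion nor the DC regularity of the surfaces can be given up. In Section 4 we determine the range of the directional derivative and the derivatives at minimal solutions. For the direction sets of the three set order relations, we describe the vectors at all relatively interior directions. At a boundary direction we describe only the component along that direction, which is the component used in the optimality condition. We close with the relation to earlier work.

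# 2 Notation and basic results.

All Euclidean spaces are finite-dimensional. We write $|\cdot|$ for the norm, $\mathcal B(x,r)$ for the closed ball, $S_{m-1}$ for the unit sphere of $\mathbb R^m$, and $d_Z$ for the distance to a set $Z$. The orthogonal projection onto a subspace $W$ is $P_W$, and $\operatorname{Lip}f$ is the least Lipschitz constant of $f$. We put $t_+:=\max\{t,0\}$ and $[t]_a:=\max\{-a,\min\{t,a\}\}$ for $a\ge0$. A real Lipschitz function on a subset extends to the whole space with the same constant [8].

We follow [2] for the notions from set optimization. The family of nonempty convex compact subsets of $\mathbb R^m$ is $\mathcal C(\mathbb R^m)$. For $A\in\mathcal C(\mathbb R^m)$, the support function and the supporting faces are
$$\delta^*(l,A):=\max_{a\in A}l^\top a,\qquad Y(l,A):=\{a\in A\mid l^\top a=\delta^*(l,A)\}.$$
The Steiner point $\operatorname{St}(A)$ is the mean value of $\nabla\delta^*(\cdot,A)$ over the unit ball. For $\emptyset\ne\mathcal T\subset S_{m-1}$, the space $\mathcal{GS}(\mathbb R^m,\mathcal T)$ of generalized Steiner sets consists of the bounded maps $\mathcal T\to\mathbb R^m$, with the supremum norm. A set is embedded by
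$$J_{\mathcal T}(A):=\big(\operatorname{St}(Y(l,A))\big)_{l\in\mathcal T}.$$

**Assumption 1.** *The cone $C\subset\mathbb R^m$ is closed, convex and pointed, and has nonempty interior.*

With the dual cone $C^*$, put $\mathcal T_u:=C^*\cap S_{m-1}$, $\mathcal T_\ell:=-\mathcal T_u$ and $\mathcal T_s:=\mathcal T_u\cup\mathcal T_\ell$. Let $\operatorname{sign}(l)$ be $1$ on $\mathcal T_u$ and $-1$ on $\mathcal T_\ell$. The relation $A\preceq_\ell B$ means $B\subset A+C$, the relation $A\preceq_uB$ means $A\subset B-C$, and $A\preceq_sB$ means both. For $A,B\in\mathcal C(\mathbb R^m)$ and $\diamond\in\{\ell,u,s\}$ one has ([9], see [2, Lemma 3.11])
$$A\preceq_\diamond B\iff \operatorname{sign}(l)\,\delta^*(l,A)\le\operatorname{sign}(l)\,\delta^*(l,B)\quad\text{for all }l\in\mathcal T_\diamond.\tag{1}$$

We use the term DC in the following global sense.

**Definition 2.1.** For a Euclidean space $V$, let $\mathcal D(V)$ be the set of differences of two convex Lipschitz functions on $V$. A map is *DC* if its components belong to $\mathcal D(V)$. For a Lipschitz function $f$ on $V$ we put
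$$\kappa(f):=\inf_{g\in\mathcal D(V)}\operatorname{Lip}(f-g).$$

Parts (a) and (b) of the next lemma go back to Hartman [10]. Part (c) is the mixing lemma of Veselý and Zajíček [11]; see also [12, Lemma 4.13]. We recall the arguments because we need Lipschitz convex components.

**Lemma 2.2.** *Let $V,V'$ be Euclidean spaces and $u\in\mathcal D(V')$.*

*(a) $\mathcal D(V)$ is a linear space which is closed under finite maxima and minima.*

*(b) If $\Phi\colon V\to V'$ is DC, then $u\circ\Phi\in\mathcal D(V)$.*

*(c) If $f$ is continuous, $f_1,\dots,f_N\in\mathcal D(V)$, and $f(x)\in\{f_1(x),\dots,f_N(x)\}$ for all $x$, then $f\in\mathcal D(V)$.*

*(d) Let $w\in\mathcal D(V)$. Let the linear maps $A_\tau\colon V\to V'$ and the vectors $t_\tau\in V'$ be bounded measurable functions on a probability space. Then $x\mapsto\int u(A_\tau x+w(x)t_\tau)\,d\tau$ belongs to $\mathcal D(V)$.*

*Proof.* Part (a) follows from $\max\{a-b,a'-b'\}=\max\{a+b',a'+b\}-(b+b')$.

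For (b) and (d) we may assume that $u$ is convex and $L$-Lipschitz, hence a supremum of affine functions with slopes of norm at most $L$. If $\Phi_i=a_i-b_i$ in orthonormal coordinates, with convex Lipschitz $a_i,b_i$, then $u\circ\Phi+L\sum_i(a_i+b_i)$ is a supremum of convex functions. This gives (b). Likewise, if $w=a-b$ and $|t_\tau|\le T$, the functions
$$x\mapsto u(A_\tau x+w(x)t_\tau)+LT(a+b)(x)$$
are convex and uniformly Lipschitz. Integration gives (d).

For (c), add a common convex Lipschitz function so that all $f_i$ become convex, and put $U:=f+\sum_{i<j}\max\{f_i,f_j\}$. Fix $x,v\in V$. There are indices $i,j$ and a sequence $h\downarrow0$ along which $f(x+hv)=f_i(x+hv)$ and $f(x-hv)=f_j(x-hv)$. By continuity, $f_i(x)=f_j(x)=f(x)$. If $i=j$, the second difference of $f$ is that of $f_i$. If $i\neq j$, then $f+\max\{f_i,f_j\}\ge f_i+f_j$ at $x\pm hv$, with equality at $x$. In both cases the second difference of $U$ is nonnegative along the sequence. A continuous function on a line with nonnegative upper second symmetric derivative is convex. Hence $U$ is convex, and it is Lipschitz because it has linear growth. $\square$

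The partial minimization in the next proof is the device used in [7].

**Lemma 2.3.** *Let $v\in V$ be a unit vector and $\alpha>0$.*

*(a) Let $U$ be convex and Lipschitz on $V$, and let $\xi\colon v^\perp\to\mathbb R$ be continuous. If for every $y\in v^\perp$ the derivative of $t\mapsto U(y+tv)$ jumps by at least $\alpha$ at $t=\xi(y)$, then $\xi\in\mathcal D(v^\perp)$.*

*(b) Let $\zeta\in\mathcal D(V)$ satisfy $\zeta(x+tv)\ge\zeta(x)+\alpha t$ and $|\zeta(x+y)-\zeta(x)|\le\gamma|y|$ for all $x\in V$, $t\ge0$ and $y\in v^\perp$. Then $\{\zeta=0\}=\{y+\xi(y)v\mid y\in v^\perp\}$ with $\xi\in\mathcal D(v^\perp)$ and $\operatorname{Lip}\xi\le\gamma/\alpha$.*

*Proof.* (a) Put $\beta:=\alpha/2$ and $\psi_j(y):=\inf_t\,(U(y+tv)-j\beta t)$ for $j\in\mathbb Z$. Each $\psi_j$ is either identically $-\infty$ or convex and Lipschitz, and only finitely many are of the second kind. For each $y$, the subdifferential of $t\mapsto U(y+tv)$ at $\xi(y)$ contains two numbers $j\beta$ and $(j+1)\beta$. Then $\beta\xi(y)=\psi_j(y)-\psi_{j+1}(y)$, and Lemma 2.2 (c) applies.

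(b) The two inequalities show that the zero set is such a graph, with the stated Lipschitz constant. Write $\zeta=a-b$ with convex Lipschitz $a,b$. The function $U:=\max\{a,b\}$ equals $b$ below the graph and $a$ above it. At the graph, the right derivative of $a$ in direction $v$ exceeds the right derivative of $b$, and hence its left derivative, by at least $\alpha$. Now apply (a). $\square$

We also use mollification with a variable radius, a standard tool for function spaces on domains (see [13]). For each dimension $k\ge1$ fix a smooth radial probability density $\varrho$ supported in the unit ball. For continuous functions $u$ and $w\ge0$ on a $k$-dimensional space put
$$M_wu(x):=\int u(x+w(x)t)\,\varrho(t)\,dt.$$
The operator $M_w$ fixes affine functions. If $u$ and $w$ are DC, then so is $M_wu$, by Lemma 2.2 (d).

**Lemma 2.4.** *Let $w\ge0$ be $1$-Lipschitz and $a\ge0$.*

*(a) Let $w(x)>0$, let $q$ be affine, and let $|u-q|\le a\,w(x)$ on $\mathcal B(x,2w(x))$. Then $R:=M_wu-q$ satisfies $|R(x)|\le a\,w(x)$ and*
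$$|R(x')-R(x)|\le ca|x'-x|\quad\text{for }|x'-x|\le w(x)/2,$$
*where $c$ depends only on $k$.*

*(b) Let $s$ be a function on a subset $X$ with $|s|\le aw$. Suppose that $|s(x')-s(x)|\le a|x'-x|$ for all $x,x'\in X$ with $|x'-x|\le w(x)/2$. Then $s$ is $5a$-Lipschitz on $X$.*

*Proof.* (a) The value $R(x)$ is the integral of $u-q$ against the kernel $r^{-k}\varrho((\cdot-x)/r)$ with $r=w(x)$. The derivatives of this kernel with respect to $x$ and $r$ have $L^1$-norm at most $c/r$. Along the segment from $(x,w(x))$ to $(x',w(x'))$ the radius is at least $w(x)/2$, and the support stays in $\mathcal B(x,2w(x))$. This gives both estimates.

(b) If $|x'-x|>w(x)/2$, then $w(x)+w(x')\le5|x'-x|$. $\square$

# 3 Lipschitz limits of differences of convex functions

We first define completely regulated functions and show that DC functions have regulated gradients. The approximation of a given function is then built on surfaces of increasing dimension.

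## 3.1 Completely regulated functions.

**Definition 3.1.** Let $V$ be a Euclidean space.

(a) A *surface* over a subspace $W\subset V$ is a map $\Phi(y)=y+\xi(y)$, where $\xi\colon W\to W^\perp$ is DC. We use the same word for its image. Its *dimension* is $\dim W$ and its *slope* is $\operatorname{Lip}\xi$. It is *conical* if $\xi$ is positively homogeneous.

(b) An *interface* is a surface of dimension $\dim V-1$ and slope at most $1$.

(c) A *step function* with interfaces $\Psi_1,\dots,\Psi_N$ is a scalar or vector function which is defined and locally constant outside their union and takes finitely many values. A function is *regulated* if it is a limit of step functions in $L^\infty$.

Points are surfaces of dimension $0$, and $V$ itself is a surface. If $Z$ is the union of a finite nonempty family of surfaces $\Phi_i$ over $W_i$, with slopes at most $\Lambda$, we put
$$w_Z(x):=\min_i|x-\Phi_i(P_{W_i}x)|.$$
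Then
$$w_Z\in\mathcal D(V),\qquad\operatorname{Lip}w_Z\le1+\Lambda,\qquad d_Z\le w_Z\le(1+\Lambda)d_Z.\tag{2}$$

**Definition 3.2.** Let $\varepsilon>0$. On a space of dimension $0$, every function is *$\varepsilon$-regulated*. A Lipschitz function $f$ on a space of positive dimension is *$\varepsilon$-regulated* if there is a step function $\omega$ with interfaces $\Psi_1,\dots,\Psi_N$ such that

(i) $|\nabla f-\omega|\le\varepsilon$ almost everywhere, and

(ii) each $f\circ\Psi_i$ is $\varepsilon$-regulated.

The infimum of these $\varepsilon$ is denoted by $\operatorname{reg}(f)$, and $f$ is *completely regulated* if $\operatorname{reg}(f)=0$. For positively homogeneous $f$, we define $\operatorname{reg}_0(f)$ in the same way, using only conical interfaces at every level.

**Example 3.3.** On a line the interfaces are points. A Lipschitz function is completely regulated if and only if its derivative has a representative with one-sided limits everywhere and limits at $\pm\infty$. In the plane, the interfaces are the rotated graphs of $1$-Lipschitz functions whose derivative has finite total variation, and (ii) concerns the derivative of $f$ along these curves. In $\mathbb R^3$, a conical interface meets the unit sphere in a curve of finite total curvature.

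In the unit sphere of each space $V$ of dimension $k\ge1$ we fix a $\frac1{10}$-net $\mathcal N_V$ with at most $21^k$ elements.

**Lemma 3.4.** *Let $g\in\mathcal D(V)$ and $\eta>0$. There is a step function $\omega$ with $|\nabla g-\omega|\le\eta$ almost everywhere, all of whose interfaces lie over hyperplanes $v^\perp$ with $v\in\mathcal N_V$. If $g$ is a difference of support functions, the interfaces can be chosen conical.*

*Proof.* It suffices to treat a convex Lipschitz function $g$. Put $\theta:=\eta/11$. Choose a finite set $P$ of subgradients of $g$ which is $\theta$-dense in the set of all subgradients. For $p\in P$, let $g_p$ be the supremum of the affine minorants of $g$ with slope in $\mathcal B(p,\theta)$. Then $g_p\le g$ is convex, and $x\mapsto g_p(x)-p^\top x$ is $\theta$-Lipschitz. Moreover, $g_p(x)=g(x)$ whenever $\nabla g(x)\in\mathcal B(p,\theta)$.

For $p,q\in P$ with $|q-p|\ge10\theta$, choose $v\in\mathcal N_V$ within $\frac1{10}$ of $(q-p)/|q-p|$. The function $(g_q-g_p)/|q-p|$ differs from $x\mapsto v^\top x$ by a $\frac3{10}$-Lipschitz function. By Lemma 2.3 (b), the set $\{g_p=g_q\}$ is an interface over $v^\perp$. Let $Y$ be the union of these interfaces.

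Let $x,x'$ lie in one component of $V\setminus Y$, with $\nabla g(x)\in\mathcal B(p,\theta)$ and $\nabla g(x')\in\mathcal B(q,\theta)$. Then $g_p-g_q$ is nonnegative at $x$ and nonpositive at $x'$, so it vanishes somewhere in the component. Hence $|p-q|<10\theta$. On each component we may therefore let $\omega$ be one such $p$.

If $g=\delta^*(\cdot,A)$, then $g_p=\delta^*(\cdot,A\cap\mathcal B(p,\theta))$, and the interfaces are conical. $\square$

## 3.2 Approximation on unions of surfaces.

In this subsection we work under the following assumption.

**Assumption 2.** *The function $f\colon\mathbb R^m\to\mathbb R$ is Lipschitz, $\varepsilon>0$, and $|\nabla f-\omega|\le\varepsilon$ almost everywhere for a step function $\omega$ with interfaces $\Psi_1,\dots,\Psi_N$, $N\ge1$.*

Families of surfaces are finite and nonempty. The letter $c$ and the symbol $O(\cdot)$ stand for constants which depend only on $m$ and on a bound $\Lambda$ specified in each statement. They never depend on $f$ or on the number of surfaces.

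We first approximate the increments of $f$ by a DC function of two points.

**Lemma 3.5.** *Let Assumption 2 be fulfilled. There is $\Theta\in\mathcal D(\mathbb R^m\times\mathbb R^m)$ with*
$$|f(x')-f(x)-\Theta(x,x')|\le3\varepsilon|x'-x|\quad\text{for all }x,x'.\tag{3}$$

*Proof.* Choose $\theta>0$ with $2\theta\operatorname{Lip}f\le\varepsilon$. Write $h:=x'-x$ and $z(s,t):=x+sh+\theta|h|t$. For $h\ne0$, apply the fundamental theorem of calculus to the mollification of $f$ with radius $\theta|h|$. This gives
$$\Big|f(x')-f(x)-\int_0^1\!\!\int\omega(z(s,t))^\top h\;\varrho(t)\,dt\,ds\Big|\le2\varepsilon|h|.\tag{4}$$

Let $Y$ be the union of the interfaces, let $p_1,\dots,p_r$ be the values of $\omega$, and put $L:=\max_j|p_j|$. Let $w_j$ equal $w_Y$ on $\{\omega=p_j\}$ and $0$ elsewhere. It is continuous, and hence DC by Lemma 2.2 (c). For $K>0$ define
$$T(h,z):=\sum_{j=1}^r\,[p_j^\top h]_{Kw_j(z)},\qquad\Theta(x,x'):=\int_0^1\!\!\int T(h,z(s,t))\,\varrho(t)\,dt\,ds.$$
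Both functions are DC by Lemma 2.2, and $\Theta(x,x)=0$.

For $z\notin Y$ we have $|T(h,z)-\omega(z)^\top h|\le L|h|$, and the left side vanishes if $w_Y(z)\ge L|h|/K$. For each interface, apply Fubini's theorem along the lines orthogonal to its base hyperplane. It shows that, for fixed $s$, the set of $t$ with $w_Y(z(s,t))<L|h|/K$ has $\varrho$-measure at most $cNL/(K\theta)$. For large $K$, the function $\Theta$ therefore differs from the integral in (4) by at most $\varepsilon|h|$. $\square$

We fix $\Theta$ from now on. A Lipschitz function $e$ on $\mathbb R^m$ is called a *corrector* for a set $Z$ if $f-e$ agrees on $Z$ with a function in $\mathcal D(\mathbb R^m)$. Our aim is a corrector for $\mathbb R^m$ with a small Lipschitz constant.

**Lemma 3.6.** *Let Assumption 2 be fulfilled, and let $Z$ be the union of surfaces $\Phi_i$ with slopes at most $\Lambda$. Let $e$ be $a$-Lipschitz on $\mathbb R^m$, where $a\ge\varepsilon$, and let all $(f-e)\circ\Phi_i$ be DC. Then there is $g\in\mathcal D(\mathbb R^m)$ with*
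$$|f-e-g|\le ca\,d_Z.$$
*In particular, $e$ is a corrector for $Z$.*

*Proof.* Let $W_i$ be the base space of $\Phi_i$ and $\pi_i:=\Phi_i\circ P_{W_i}$. The functions
$$g_i(x):=(f-e)(\pi_ix)+\Theta(\pi_ix,x)+4a|x-\pi_ix|$$
are DC. By (3),
$$0\le g_i(x)-(f-e)(x)\le8a|x-\pi_ix|.$$
Take $g:=\min_ig_i$ and use (2). $\square$

Conversely, if $e$ is a corrector for $Z$, then all $(f-e)\circ\Phi_i$ are DC by Lemma 2.2 (b). Thus Lemma 3.6 applies to every corrector. Next we join two correctors.

**Lemma 3.7.** *Let Assumption 2 be fulfilled. Let $Z$ and $Z'$ be unions of surfaces with slopes at most $\Lambda$, and let each have an $a$-Lipschitz corrector, where $a\ge\varepsilon$. Then $Z\cup Z'$ has a $ca$-Lipschitz corrector.*

*Proof.* Let $e,e'$ be the correctors. Lemma 3.6 gives DC functions $g,g'$ such that $r:=f-e-g$ and $r':=f-e'-g'$ satisfy
$$|r|\le ca\,d_Z,\qquad|r'|\le ca\,d_{Z'}.$$
Put $w:=w_Z/(1+\Lambda)$ and $u:=g-g'=e'-e+r'-r$. Consider the DC function $\hat g:=g'+M_wu$ and the remainder
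$$s:=f-e-\hat g=r+u-M_wu.$$
On $Z$ we have $s=0$, and on $Z'$ we have $s=e'-e-M_wu$.

Let $x\in Z'\setminus Z$. On $\mathcal B(x,2w(x))$, both $d_Z$ and $d_{Z'}$ are at most $c\,w(x)$. Hence $|u-(e'-e)(x)|\le ca\,w(x)$ on this ball. Lemma 2.4 (a) gives $|s(x)|\le ca\,w(x)$, and also $|s(x')-s(x)|\le ca|x'-x|$ for $x'\in Z'$ with $|x'-x|\le w(x)/2$.

Two distinct points with $|x'-x|\le w(x)/2$ both lie outside $Z$. Therefore Lemma 2.4 (b) shows that $s$ is $ca$-Lipschitz on $Z\cup Z'$. A Lipschitz extension of $e+s$ from this set is the required corrector. $\square$

Each use of Lemma 3.7 costs a factor, so we can use it only a bounded number of times. Surfaces over a common base space have to be treated simultaneously.

Let $\Phi_i(y)=y+\xi_i(y)$, $i=1,\dots,n$, be surfaces over one subspace $V$, and put $f_i:=f\circ\Phi_i$. The DC functions
$$\gamma_{ij}:=\Theta(\Phi_i,\Phi_j)+3\varepsilon|\xi_i-\xi_j|$$
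satisfy
$$f_j-f_i\le\gamma_{ij}\le f_j-f_i+6\varepsilon|\xi_i-\xi_j|.\tag{5}$$
For each $y$, regard $\gamma_{ij}(y)$ as the length of the arc $(i,j)$ in the complete directed graph on $\{1,\dots,n\}$. By (5), every cycle has nonnegative length.

We use the usual shortest path potentials [14, Sec. 8.2]. Let $h_j(y)$ be the least length of a simple path from $1$ to $j$, with $h_1=0$. Then $h_j\le h_i+\gamma_{ij}$. Moreover, $h_j\in\mathcal D(V)$, since there are finitely many simple paths. By (5), the functions
$$u_i:=f_i-h_i\quad\text{satisfy}\quad|u_i-u_j|\le6\varepsilon|\xi_i-\xi_j|.\tag{6}$$
The constant in (6) does not depend on $n$.

**Lemma 3.8.** *Let Assumption 2 be fulfilled. Let $\Phi_1,\dots,\Phi_n$ be surfaces over $V$ with slopes at most $\Lambda$, where $\dim V\ge1$, and let $u_i$ be as in (6). Let $a\ge\varepsilon$, and let $Y$ be a union of interfaces of $V$ such that*

*(i) on each ball in $V\setminus Y$, every $u_i$ is the sum of an affine and an $a$-Lipschitz function, and*

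*(ii) the set $Z':=\bigcup_i\Phi_i(Y)$ has an $a$-Lipschitz corrector $e$.*

*Then $Z:=\bigcup_i\Phi_i(V)$ has a $ca$-Lipschitz corrector.*

*Proof.* The set $Z'$ is a union of surfaces with slopes at most $1+2\Lambda$. Lemma 3.6 gives a DC function $g$ with $|f-e-g|\le ca\,d_{Z'}$. On $V$ put $w:=w_Y/8$. This is a $1$-Lipschitz DC function with $d_Y/8\le w\le d_Y/4$, and $d_{Z'}\circ\Phi_i\le cw$.

*Step 1: construction.* Put $e_i:=e\circ\Phi_i$ and $b_i:=h_i-g\circ\Phi_i\in\mathcal D(V)$. Then
$$b_i=e_i-u_i+O(aw),\qquad|(e_i-u_i)-(e_j-u_j)|\le7a|\xi_i-\xi_j|.\tag{7}$$
For $y\in V$ and $z\in V^\perp$ define
$$b(y,z):=\min_j\big(b_j(y)+7a|z-\xi_j(y)|\big),\qquad v(y,z):=\int_Vb(y+w(y)t,z)\,\varrho(t)\,dt.$$
Both functions are DC by Lemma 2.2, and both are $7a$-Lipschitz in $z$. From (7) we obtain
$$b(y,\xi_i(y))=e_i(y)-u_i(y)+O(a\,w(y)).\tag{8}$$
Indeed, the index $j=i$ gives the upper bound, and the second part of (7) gives the lower bound for every $j$. Now put
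$$\tilde e_i(y):=u_i(y)+v(y,\xi_i(y)).$$
Then $f_i-\tilde e_i=h_i-v(\cdot,\xi_i(\cdot))$ is DC, and by (6)
$$|\tilde e_i-\tilde e_j|\le13a|\xi_i-\xi_j|.\tag{9}$$

*Step 2: each $\tilde e_i$ is $ca$-Lipschitz.* On $Y$ we have $\tilde e_i=e_i$ by (8). Fix $y\notin Y$. By (i), there is an affine function $q$ with $q(y)=u_i(y)$ such that $u_i-q$ is $a$-Lipschitz on $\mathcal B(y,2w(y))$. For $y''$ in this ball, (8) gives
$$b(y'',\xi_i(y))=b(y'',\xi_i(y''))+O(a\,w(y))=e_i(y)-q(y'')+O(a\,w(y)).$$
We apply Lemma 2.4 (a) to $b(\cdot,\xi_i(y))$. It yields
$$|\tilde e_i(y)-e_i(y)|\le ca\,w(y)$$
and, for $|y'-y|\le w(y)/2$,
$$\big|v(y',\xi_i(y))+q(y')-\tilde e_i(y)\big|\le ca|y'-y|.$$
Replacing $v(y',\xi_i(y))$ by $v(y',\xi_i(y'))$ and $q(y')$ by $u_i(y')$ changes the left side by at most $(7\Lambda+1)a|y'-y|$. Hence $|\tilde e_i(y')-\tilde e_i(y)|\le ca|y'-y|$ for these $y'$. Since $e_i$ is $ca$-Lipschitz, Lemma 2.4 (b) applied to $\tilde e_i-e_i$ proves the claim.

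*Step 3: conclusion.* By (9), the formula $\tilde e(\Phi_i(y)):=\tilde e_i(y)$ defines a function on $Z$. Let $D:=|\Phi_i(y)-\Phi_j(y')|$. Then $|y-y'|\le D$ and $|\xi_i(y)-\xi_j(y)|\le(1+\Lambda)D$, so that
$$|\tilde e_i(y)-\tilde e_j(y')|\le13a|\xi_i(y)-\xi_j(y)|+ca|y-y'|\le caD.$$
Thus $\tilde e$ extends to a $ca$-Lipschitz function on $\mathbb R^m$. By Lemma 3.6 this is a corrector for $Z$. $\square$

## 3.3 The distance to the DC functions.

We can now pass from the interfaces to the whole space.

**Proposition 3.9.** *Let Assumption 2 be fulfilled, and let $\kappa(f\circ\Psi_j)<\varepsilon$ for $j=1,\dots,N$. Then $\kappa(f)\le c\varepsilon$, where $c$ depends only on $m$.*

*Proof.* We first prove the following statement by induction on $k\in\{0,\dots,m-1\}$.

*Let $Z$ be a finite union of $k$-dimensional surfaces, each contained in one of the interfaces $\Psi_j$. Suppose that their slopes are at most $\Lambda$ and that they have at most $\Lambda$ different base spaces. Then $Z$ has a corrector with Lipschitz constant at most $c(m,\Lambda)\varepsilon$.*

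For $k=0$, the function $e=0$ is a corrector by Lemma 3.6.

Let $k\ge1$. By at most $\Lambda$ applications of Lemma 3.7, it suffices to treat surfaces $\Phi_1,\dots,\Phi_n$ over one base space $V$. Suppose that $\Phi_i$ lies in the interface $\Psi_j$ over $W$. Then
$$f\circ\Phi_i=(f\circ\Psi_j)\circ P_W\circ\Phi_i.$$
By the hypothesis, $f\circ\Phi_i$ is the sum of a DC function and a $(1+\Lambda)\varepsilon$-Lipschitz function. The same is true of the function $u_i$ in (6).

Apply Lemma 3.4 with $\eta=\varepsilon$ to the DC parts of $u_1,\dots,u_n$. Let $Y$ be the union of all resulting interfaces and of one hyperplane $V\cap v^\perp$ with $v\in\mathcal N_V$. Then condition (i) of Lemma 3.8 holds with $a=(2+\Lambda)\varepsilon$.

The set $\bigcup_i\Phi_i(Y)$ is a union of $(k-1)$-dimensional surfaces, each contained in some $\Psi_j$. Their slopes are at most $1+2\Lambda$, and their base spaces are among the at most $21^k$ spaces $V\cap v^\perp$, $v\in\mathcal N_V$. The induction hypothesis gives condition (ii) with $a=c\varepsilon$. Lemma 3.8 completes the induction.

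We now apply the statement to the union $H$ of the interfaces $\Psi_j$. For this we must bound the number of base spaces. An interface $\{y+\xi(y)v\mid y\in v^\perp\}$ is the zero set of the $\sqrt2$-Lipschitz DC function
$$\zeta(x):=v^\top x-\xi(P_{v^\perp}x).$$
Choose $v'\in\mathcal N_{\mathbb R^m}$ with $|v-v'|\le\frac1{10}$. Then $\zeta$ increases along $v'$ at rate at least $1-\sqrt2/10$. By Lemma 2.3 (b), the interface is a surface of slope at most $2$ over $(v')^\perp$. Hence the statement applies with $k=m-1$ and $\Lambda=21^m$, and $H$ has a $c\varepsilon$-Lipschitz corrector.

Finally, use Lemma 3.8 with $V=\mathbb R^m$, $n=1$, $\Phi_1$ the identity and $Y=H$. Here $u_1=f$, and condition (i) holds because $\omega$ is constant on every ball which misses $H$. We obtain a $c\varepsilon$-Lipschitz corrector for $\mathbb R^m$. $\square$

The main result follows.

**Theorem 3.10.** *For each $m\ge1$ there is a constant $c_m$ such that the following holds for every Lipschitz function $f\colon\mathbb R^m\to\mathbb R$.*

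*(a) One has*
$$2^{-(m-1)/2}\operatorname{reg}(f)\le\kappa(f)\le c_m\operatorname{reg}(f).\tag{10}$$

*(b) The following statements are equivalent:*

- *(i) $f$ is a limit of DC functions in the Lipschitz seminorm.*
- *(ii) For every surface $\Phi$ of dimension $1,\dots,m$, the gradient of $f\circ\Phi$ is regulated.*
- *(iii) $f$ is completely regulated.*

*(c) If $f$ is positively homogeneous, then*
$$\kappa(f)=\inf_{A,B\in\mathcal C(\mathbb R^m)}\operatorname{Lip}\big(f-\delta^*(\cdot,A)+\delta^*(\cdot,B)\big),\tag{11}$$
*and (10) also holds with $\operatorname{reg}_0$ in place of $\operatorname{reg}$.*

*Proof.* (a) We use induction on $m$. In dimension $0$ both quantities vanish, and we put $c_0:=0$.

Let $f$ be $\varepsilon$-regulated. If no interface is used, then $f$ differs from a linear function by an $\varepsilon$-Lipschitz function. Otherwise the induction hypothesis gives $\kappa(f\circ\Psi_j)\le c_{m-1}\varepsilon$. Proposition 3.9, with $(1+c_{m-1})\varepsilon$ in place of $\varepsilon$, proves the upper bound.

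For the lower bound, let $f=g+e$ with $g$ DC and $\operatorname{Lip}e<\varepsilon$. By Lemma 3.4, $\nabla f$ is within $\varepsilon$ of a step function. For each of its interfaces $\Psi$, the function $g\circ\Psi$ is DC and $\operatorname{Lip}(e\circ\Psi)<\sqrt2\,\varepsilon$. Repeating this down to dimension one shows that $f$ is $2^{(m-1)/2}\varepsilon$-regulated.

(b) Statements (i) and (iii) are equivalent by (a). If (i) holds, then every $f\circ\Phi$ is a Lipschitz limit of DC functions, and Lemma 3.4 gives (ii). The composition of a surface with an interface of its base space is again a surface. Hence (ii) allows us to carry out the recursion of Definition 3.2 for every $\varepsilon>0$, which gives (iii).

(c) Let $\operatorname{Lip}(f-a+b)\le\varepsilon$ with convex Lipschitz $a,b$. By homogeneity, the same estimate holds with $(a(rx)-a(0))/r$ and $(b(rx)-b(0))/r$ in place of $a(x)$ and $b(x)$. As $r\downarrow0$, these functions converge to sublinear functions, i.e., to support functions. This proves (11). The same argument shows that a positively homogeneous DC function is a difference of support functions.

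The proof of the lower bound in (a) can therefore be carried out with conical interfaces at every level. The upper bound follows from $\operatorname{reg}\le\operatorname{reg}_0$. $\square$

## 3.4 Sharpness of the conditions.

A regulated gradient alone does not make a function a Lipschitz limit of DC functions. More generally, the recursion cannot be stopped in any dimension larger than one.

**Proposition 3.11.** *Let $1\le k<m$. There is a differentiable Lipschitz function $f$ on $\mathbb R^m$ with compact support such that $\nabla(f\circ\Phi)$ is regulated for every surface $\Phi$ of dimension larger than $k$, whereas the gradient of the restriction of $f$ to $\mathbb R^k\times\{0\}$ is not regulated. In particular, $\kappa(f)>0$.*

*Proof.* We identify $\mathbb R^k$ with $\mathbb R^k\times\{0\}$. For $j\ge1$, divide the cube $[4^{-j},2\cdot4^{-j}]^k$ into $j^k$ congruent cubes. About each midpoint take the ball in $\mathbb R^m$ of radius $4^{-j}/(4j)$. Enumerate all these balls as $\mathcal B(x_n,r_n)$, $n\ge1$. They are disjoint, $x_n\to0$, and $r_n/|x_n|\to0$. An interface of $\mathbb R^k$ meets at most $cj^{k-1}$ of the cubes of generation $j$. Hence no finite union of interfaces of $\mathbb R^k$ meets all the balls.

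Let $\chi$ be smooth and nonincreasing, with $\chi=1$ on $(-\infty,-1]$ and $\chi=0$ on $[0,\infty)$. With the first unit vector $e^1$, put
$$\chi_n(r):=\chi\big(n^{-2}\log(r/r_n)\big),\qquad f_n(x):=\chi_n(|x-x_n|)\,(e^1)^\top(x-x_n),\qquad f:=\sum_nf_n,$$
where $\chi_n(0):=1$. Each $f_n$ is smooth and supported in $\mathcal B(x_n,r_n)$, and
$$\nabla f_n(x)=\chi_n(|x-x_n|)\,e^1+O(n^{-2}).\tag{12}$$
So $f$ is Lipschitz and smooth off the origin. It is differentiable at the origin because $r_n/|x_n|\to0$.

In each ball, the gradient of $f|_{\mathbb R^k}$ equals $e^1$ at the centre and $0$ on the boundary. Every step function on $\mathbb R^k$ is constant on one of the balls, so its distance from this gradient is at least $\frac12$.

Now let $\Phi$ be a surface over $V$ with $\dim V>k$. In the rest of the proof, constants may depend on $\Phi$. Choose a unit vector $v\in V$ orthogonal to $P_V(\mathbb R^k)$, and write the points of $V$ as $y+zv$ with $y\perp v$. Put
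$$y_n:=P_Vx_n,\qquad s_n:=|\Phi(y_n)-x_n|,\qquad\sigma_n(y+zv):=s_n+|y-y_n|+2^n|z|.$$
Then $c^{-1}|\Phi-x_n|\le\sigma_n\le c\,2^n|\Phi-x_n|$, and therefore
$$|\chi_n(|\Phi-x_n|)-\chi_n(\sigma_n)|\le c/n.$$
Let $f^N:=\sum_{n\ge N}f_n$ and $u_N:=\sup_{n\ge N}\chi_n(\sigma_n)$. Since the balls are disjoint, (12) gives
$$\nabla(f^N\circ\Phi)=u_N\,\nabla\big((e^1)^\top\Phi\big)+O(1/N)\quad\text{almost everywhere}.\tag{13}$$

For $0<t<1$ write $\{\chi_n>t\}=[0,R_n)$. Then $\{u_N>t\}=\{|z|<a_t(y)\}$, where
$$a_t(y):=\sup_{n\ge N}2^{-n}\big(R_n-s_n-|y-y_n|\big)_+ .$$
The function $a_t$ is $1$-Lipschitz. It is DC because $a_t+\sum_n2^{-n}|\cdot-y_n|$ is a supremum of convex functions. Thus the indicator function of $\{u_N>t\}$ is a step function whose interfaces are the graphs of $\pm a_t$. It follows that $u_N$ is regulated.

Sums and products of regulated functions are regulated. Hence, by Lemma 3.4, the main term in (13) is regulated. The function $f-f^N$ is smooth with compact support, so it becomes convex after adding a multiple of $\sqrt{1+|x|^2}$. It is thus DC, and $\nabla((f-f^N)\circ\Phi)$ is regulated too. Letting $N\to\infty$ shows that $\nabla(f\circ\Phi)$ is regulated. $\square$

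The DC interfaces also cannot be replaced by continuously differentiable ones.

**Example 3.12.** Let $\eta\in C^1(\mathbb R)$ have compact support, with $|\eta'|\le1$ and $\eta'$ of infinite total variation. Put $f(y,z):=|z-\eta(y)|$. If $C^1$ graphs were admitted in Definition 3.2, then $f$ would be completely regulated: one uses the graph of $\eta$ and finitely many vertical lines.

However, $\kappa(f)\ge1$. Indeed, suppose that $\operatorname{Lip}(f-a+b)=\varepsilon<1$ with convex Lipschitz $a,b$. Then $\partial_za$ jumps by at least $2-2\varepsilon$ at every point of the graph of $\eta$. Lemma 2.3 (a) would give $\eta\in\mathcal D(\mathbb R)$, a contradiction.

On the other hand, mollifying $\eta$ shows that the two functions $\pm(z-\eta(y))$ are completely regulated. Thus, unlike the DC functions, the completely regulated functions of two or more variables are not closed under maxima.

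# 4 Directional derivatives and optimality conditions for set optimization

We return to set-valued maps.

**Assumption 3.** *The set $\hat S\subset\mathbb R^n$ is open, $\emptyset\ne S\subset\hat S$, and $F\colon\hat S\rightrightarrows\mathbb R^m$ has values in $\mathcal C(\mathbb R^m)$.*

An element $\mathcal F\in\mathcal{GS}(\mathbb R^m,\mathcal T)$ is called a *derivative w.r.t. $\mathcal T$* if
$$\mathcal F=\lim_{\lambda\to0^+}\frac1\lambda\big(J_{\mathcal T}(F(x+\lambda d))-J_{\mathcal T}(F(x))\big)\tag{14}$$
in the supremum norm, for some map $F$ as in Assumption 3, some $x\in\hat S$ and some $d\in\mathbb R^n$. For $\mathcal T=\mathcal T_\diamond$ this limit is the derivative $DF^{\mathcal{GS}}_\diamond(x;d)$ of [2, Definition 4.9].

## 4.1 The range of the directional derivative

For a Lipschitz function $\varphi$ on $\mathbb R^m$, define its *Steiner gradient* at $l$ by
$$\nabla^{\rm St}\varphi(l):=\lim_{r\to0^+}\frac1{\operatorname{vol}\mathcal B(l,r)}\int_{\mathcal B(l,r)}\nabla\varphi(x)\,dx,$$
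provided that the limit exists. Let $\mathcal L$ be the space of positively homogeneous Lipschitz functions for which it exists at every $l\in S_{m-1}$, with the norm $\operatorname{Lip}$.

**Lemma 4.1.** *The space $\mathcal L$ is complete, and $\nabla^{\rm St}\colon\mathcal L\to\mathcal{GS}(\mathbb R^m,S_{m-1})$ is a linear isometric embedding. For $\varphi\in\mathcal L$, $A\in\mathcal C(\mathbb R^m)$ and $l\in S_{m-1}$ one has*
$$l^\top\nabla^{\rm St}\varphi(l)=\varphi(l),\qquad\nabla^{\rm St}\delta^*(\cdot,A)(l)=\operatorname{St}(Y(l,A)).\tag{15}$$

*Proof.* All mean values of $\nabla\varphi$ are bounded by $\operatorname{Lip}\varphi$. Hence the existence of their limit is preserved under convergence in the Lipschitz norm, which gives completeness. By Lebesgue's differentiation theorem, $\nabla^{\rm St}\varphi=\nabla\varphi$ almost everywhere. Together with homogeneity this gives the isometry. Averaging the identity $x^\top\nabla\varphi(x)=\varphi(x)$ gives the first formula in (15).

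The mean value of $\nabla\varphi$ over $\mathcal B(l,r)$ is the mean gradient of $t\mapsto(\varphi(l+rt)-\varphi(l))/r$ over the unit ball. By the divergence theorem, this mean gradient is continuous under uniform convergence. If $\varphi$ is directionally differentiable at $l$, then $\nabla^{\rm St}\varphi(l)$ therefore exists and equals the mean gradient of $\varphi'(l;\cdot)$. For $\varphi=\delta^*(\cdot,A)$ we have $\varphi'(l;\cdot)=\delta^*(\cdot,Y(l,A))$ by [4, Theorem 1.7.2]. This gives the second formula. $\square$

Let $\mathcal R_m$ be the set of positively homogeneous, completely regulated functions on $\mathbb R^m$. By Theorem 3.10 (c) and Lemma 4.1, it is the closure in $\mathcal L$ of the differences of support functions.

**Theorem 4.2.** *Let $\mathcal T=S_{m-1}$ and $\mathcal F\in\mathcal{GS}(\mathbb R^m,\mathcal T)$. The following statements are equivalent:*

*(a) $\mathcal F$ is a derivative w.r.t. $\mathcal T$.*

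*(b) $\mathcal F=\nabla^{\rm St}\varphi$ for some $\varphi\in\mathcal R_m$.*

*(c) There is a map $F\colon\mathbb R\to\mathcal C(\mathbb R^m)$ such that $J_{\mathcal T}\circ F$ is continuously differentiable and has the derivative $\mathcal F$ at $0$.*

*Moreover, for every $\varphi\in\mathcal L$, the distance of $\nabla^{\rm St}\varphi$ from the set of all derivatives w.r.t. $\mathcal T$ lies between $2^{-(m-1)/2}\operatorname{reg}_0(\varphi)$ and $c_m\operatorname{reg}_0(\varphi)$.*

*Proof.* By (15), each quotient in (14) is the Steiner gradient of a difference of support functions. Hence (a) implies (b). Clearly (c) implies (a).

Assume (b), and write
$$\varphi=\sum_{k}\varphi_k,\qquad\varphi_k=\delta^*(\cdot,A_k)-\delta^*(\cdot,B_k),\qquad\sum_k\operatorname{Lip}\varphi_k<\infty.$$
Choose $t_k>0$ with $\sum_kt_k\big(\operatorname{Lip}\delta^*(\cdot,A_k)+\operatorname{Lip}\delta^*(\cdot,B_k)\big)<\infty$, and define the convergent Minkowski series
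$$F(t):=\sum_kt_k\Big(\big(1+\sin(t/t_k)\big)A_k+\big(1-\sin(t/t_k)\big)B_k\Big).$$
Then $F(t)\in\mathcal C(\mathbb R^m)$ and
$$\delta^*(\cdot,F(t))=\delta^*(\cdot,F(0))+\sum_kt_k\sin(t/t_k)\,\varphi_k.$$
The differentiated series $\sum_k\cos(t/t_k)\varphi_k$ converges in $\mathcal L$, uniformly in $t$, and equals $\varphi$ at $t=0$. By Lemma 4.1 this proves (c).

The distance in the last assertion equals $\kappa(\varphi)$ by (11) and Lemma 4.1, so Theorem 3.10 (c) applies. $\square$

We turn to the direction sets of the order relations. At a relative boundary point of $\mathcal T_\diamond$, the Steiner point of a supporting face also depends on the support function outside $\mathcal T_\diamond$; compare [2, Example 3.13]. For this reason the next theorem treats the relative interior and the relative boundary differently. Both are taken in $S_{m-1}$.

**Theorem 4.3.** *Let Assumption 1 be fulfilled and let $\diamond\in\{\ell,u,s\}$.*

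*(a) For every $\varphi\in\mathcal R_m$, the restriction of $\nabla^{\rm St}\varphi$ to $\mathcal T_\diamond$ is a derivative w.r.t. $\mathcal T_\diamond$.*

*(b) For every derivative $\mathcal F$ w.r.t. $\mathcal T_\diamond$ there is $\varphi\in\mathcal R_m$ with*
$$\mathcal F=\nabla^{\rm St}\varphi\ \text{ on the relative interior of }\mathcal T_\diamond,\qquad l^\top\mathcal F(l)=\varphi(l)\ \text{ for all }l\in\mathcal T_\diamond.\tag{16}$$

*Proof.* Part (a) follows from Theorem 4.2 by restriction.

For (b), pass to a rapidly convergent sequence in (14). This gives $\mathcal F=\sum_k\nabla^{\rm St}\varphi_k$ on $\mathcal T_\diamond$, where the $\varphi_k$ are differences of support functions and the numbers $a_k:=\sup_{\mathcal T_\diamond}|\nabla^{\rm St}\varphi_k|$ are summable.

Let first $\diamond=u$. The cone $C^*$ is convex and has nonempty interior, so $\varphi_k$ is $a_k$-Lipschitz on $C^*$. Choose $p\in\operatorname{int}C^*$, and choose $q\in\operatorname{int}C$ with $q^\top l\ge|l|$ on $C^*$. The function
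$$\tau(l):=\min\{t\ge0\mid l+tp\in C^*\}$$
is finite and sublinear. Put
$$\tilde\varphi_k(l):=\big[\varphi_k(l+\tau(l)p)\big]_{a_k(q^\top l)_+}.$$
This function is DC and positively homogeneous. It equals $\varphi_k$ on $C^*$ and vanishes on $-C^*$. Its Lipschitz constant is at most $Ka_k$, with $K$ independent of $k$.

For $\diamond=\ell$ we use the same construction with $-C$ in place of $C$. For $\diamond=s$ we add the two functions obtained in this way. In each case $\varphi:=\sum_k\tilde\varphi_k$ belongs to $\mathcal R_m$. Since the Steiner gradient is local, the first identity in (16) holds. The second follows from (15). $\square$

**Example 4.4.** Let $m\ge3$, and let $f$ be the function of Proposition 3.11 on $\mathbb R^{m-1}$ with $k=1$. Put $\varphi(x,s):=sf(x/s)$ for $s>0$ and $\varphi(x,s):=0$ otherwise. This function is Lipschitz and differentiable off the origin, so $\varphi\in\mathcal L$.

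Its gradient is a limit in $L^\infty$ of step functions with conical interfaces. Indeed, the part coming from $f-f^N$ is smooth off the origin, and hence a difference of support functions. The gradient of the part coming from $f^N$ differs from $u_N(x/s)(e^1,0)$ on $\{s>0\}$ by an error which tends to zero uniformly as $N\to\infty$. The superlevel sets of $u_N(x/s)$ are bounded by the graphs of the homogeneous DC functions
$$\pm\sup_{n\ge N}2^{-n}\big(R_ns-|y-sy_n|\big)_+,$$
which are interfaces for large $N$.

Nevertheless, restriction to $s=1$ gives $\kappa(\varphi)\ge\kappa(f)>0$. Thus $\nabla^{\rm St}\varphi$ has positive distance from the set of all derivatives w.r.t. $S_{m-1}$.

## 4.2 Derivatives at minimal solutions

Under Assumptions 1 and 3, a point $\bar x\in S$ is a *minimal solution* of $\min_{x\in S}F(x)$ w.r.t. $\preceq_\diamond$ if, for all $x\in S$, the relation $F(x)\preceq_\diamond F(\bar x)$ implies $F(\bar x)\preceq_\diamond F(x)$. A direction $d$ is *feasible* at $\bar x$ if $\bar x+\lambda d\in S$ for all small $\lambda\ge0$.

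Inequality (17) below is the necessary condition of [2, Theorem 4.14]. The following corollary shows that, apart from the boundary values left open in (16), this inequality and complete regulatedness are the only restrictions on the derivative in a feasible direction at a minimal solution.

**Corollary 4.5.** *Let Assumption 1 be fulfilled and let $\diamond\in\{\ell,u,s\}$.*

*(a) Let Assumption 3 be fulfilled, let $\bar x$ be a minimal solution w.r.t. $\preceq_\diamond$, and let $d$ be a feasible direction for which $\mathcal F:=DF^{\mathcal{GS}}_\diamond(\bar x;d)$ exists. Then (16) holds for some $\varphi\in\mathcal R_m$ with*
$$\max_{l\in\mathcal T_\diamond}\operatorname{sign}(l)\,\varphi(l)\ge0.\tag{17}$$

*(b) Let $\varphi\in\mathcal R_m$ satisfy (17). Then there is a map $F\colon\mathbb R\to\mathcal C(\mathbb R^m)$ such that $0$ is a minimal solution on $S=[0,1]$ w.r.t. $\preceq_\diamond$ and $DF^{\mathcal{GS}}_\diamond(0;1)=\nabla^{\rm St}\varphi$ on $\mathcal T_\diamond$.*

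*Proof.* (a) Take $\varphi$ from Theorem 4.3 (b). By (14), (15) and (16), the quotients
$$\frac1\lambda\big(\delta^*(l,F(\bar x+\lambda d))-\delta^*(l,F(\bar x))\big)$$
converge to $\varphi(l)$ uniformly on $\mathcal T_\diamond$. If the maximum in (17) were negative, then for small $\lambda>0$ all inequalities in (1) would be strict for $A=F(\bar x+\lambda d)$ and $B=F(\bar x)$. This contradicts minimality.

(b) Let $G$ be the map of Theorem 4.2 (c) for $\nabla^{\rm St}\varphi$, and let $l_0$ attain the maximum in (17). The function
$$\gamma(t):=t\varphi(l_0)+\operatorname{sign}(l_0)t^2-\delta^*(l_0,G(t))+\delta^*(l_0,G(0))$$
satisfies $\gamma(0)=\gamma'(0)=0$. Hence $F(t):=G(t)+\{\gamma(t)l_0\}$ has the same derivative at $0$ as $G$. For $t>0$ we have
$$\operatorname{sign}(l_0)\big(\delta^*(l_0,F(t))-\delta^*(l_0,F(0))\big)=t\operatorname{sign}(l_0)\varphi(l_0)+t^2>0.$$
By (1), no $t\in(0,1]$ satisfies $F(t)\preceq_\diamond F(0)$. $\square$

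## 4.3 Relation to directed sets and to singularities of convex functions

Directed sets [3] are defined by recursion on the dimension, and one purpose of generalized Steiner sets in [2] is to avoid such a recursion. Our results show that a recursion returns when one describes the derivatives by step functions. By Example 4.4, the condition on the top level alone fails for every $m\ge3$.

The closest earlier construction known to us is that of Baier, Farkhi and Roshchina [15]. They define directed subdifferentiable functions recursively, without assuming a DC structure, by restricting directional derivatives to hyperplanes. That recursion is pointwise and serves to define a subdifferential. Definition 3.2 uses finitely many curved interfaces and a uniform error, and it measures the distance to the DC functions.

Zajíček [7] covers the nondifferentiability points of a convex function by countably many DC hypersurfaces. Finite coverings of the points where the subdifferential has a prescribed minimal size are given in [16]. Lemma 3.4 is a variant of these results in which the hypersurfaces also separate points with substantially different gradients. These statements all derive geometric structure from a given convex function. The upper bound in Theorem 3.10 goes in the opposite direction: from one finite system of surfaces and step functions, it constructs two convex functions whose difference approximates the given function, with a loss that depends only on the dimension.
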